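# The Complexity of Quantum Stochastic Approximation under Arbitrary Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**—A smooth strongly convex mean-risk functional of $r$ variables is minimized by an ideal quantum device. Each observation adds a loss value to a register, at a superposition of points. The loss is bounded but need not be smooth, its random parameter is uncontrollable and is renewed at every observation, and an opponent adds an arbitrary number of modulus at most $V$. The number of observations needed for mean-square error $\varepsilon$ is determined, up to logarithmic factors, jointly in $r$, $\varepsilon$, and $V$. For functionals with Lipschitz gradient it is $r\varepsilon^{-2}+\min\{(1+V)r^{3/2}\varepsilon^{-1},\,r^2\varepsilon^{-2}\}$, against $(1+V)^2r^2\varepsilon^{-2}$ for classical algorithms. Every higher integer order of smoothness is also covered. The lower bound holds for adaptive algorithms with unlimited quantum memory.

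## 1. INTRODUCTION

Randomization allows a function to be minimized from observations corrupted by an opponent. If the observation point is shifted by a random test perturbation unknown to the opponent, then the disturbance need not be centered, or even random. Granichin [1] proved the consistency of such algorithms for mean-risk functionals with an uncontrollable random parameter. He also sketched a quantum device that applies all values of the test perturbation at once, and predicted that such devices would be the natural setting for these algorithms. This raises a quantitative question. How many observations does the best quantum device need, and how does this number depend on the strength of the opponent?

The classical answer is known. Simultaneous perturbation algorithms were studied in [2, 3], and the optimal order in the number of observations was found in [2]. The necessary number of observations is quadratic in the dimension. This was shown in [4] for functions with Lipschitz gradient; for higher smoothness, the upper bound is in [5] and the lower bound in [6].

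A quantum device can find the gradient of a smooth, exactly computable function from one evaluation [7]. The accelerations of stochastic optimization in [8, 9] use a reversible sampler, so that the random parameter is itself put into superposition. For example, [9] obtains the upper bound $r^{3/2}\varepsilon^{-3/4}$ and the lower bound $r^{3/4}\varepsilon^{-3/4}$ for functions with Lipschitz Hessian. Such access is unavailable when the parameter is uncontrollable. For that situation the closest results are negative. Quantum search loses its advantage if the oracle fails at random [10]. So does the choice of the best of several alternatives, if fresh binary rewards are added modulo 2 [11].

In this paper, we determine the number of observations for every dimension, every sufficiently small error, and every level of disturbance, up to logarithmic factors. There are three regimes. Under a weak disturbance, and if high accuracy is required, one quantum observation is worth as much as the entire graph of the current loss function. Under a moderate disturbance, the cost is linear in its amplitude and grows as the power $3/2$ of the dimension. Under a strong disturbance, the gain in the dimension is lost, but the cost stops growing with the amplitude.

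The main part of the work is the lower bound, which must distinguish these regimes. It compares the information gained by the device with the coherence that it loses, as does the argument of [10, 11], but it treats all the unknown coordinates jointly through an entropy. Two of its steps adapt ideas from bounds on entangling rates [12] and from density-restoring partitions [13]. The algorithm combines the Fourier readout of [7, 14] with the idea of correcting errors during sensing [15, 16].

## 2. FORMULATION OF THE PROBLEM AND MAIN ASSUMPTIONS

Let $\Theta$ and $\mathbb X$ be the closed balls of radii 1 and 2 about the origin of $\mathbb R^r$. At instant $n$, the function accessible to observation is

$$y_n(x)=F(w_n,x)+v_n,\qquad x\in\mathbb X .$$

The parameter $w_n$ is independent of the past and has an unknown distribution $\mathrm P_w$. It can be neither seen nor used a second time. The function $F$ is unknown and measurable. We impose the following conditions on $f(x)=\int F(w,x)\,\mathrm P_w(dw)$ and on the observations. An integer $\ell\ge2$ is fixed.

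**SA.1** The function $f$ has its minimum at a point $\theta^*\in\Theta$, and $\langle x-\theta^*,\nabla f(x)\rangle\ge\mu\|x-\theta^*\|^2$ on $\mathbb R^r$.

**SA.2** The gradient of $f$ is Lipschitz with constant $A>\mu$. If $\ell\ge3$, then also $f\in C^\ell$, and its $\ell$th derivative has operator norm at most $A_1$, where $A_1>0$.

**SA.3** $|F(w,x)|\le B$ for $x\in\mathbb X$, where $B>2\mu$, and $|v_n|\le V$, where $0\le V\le\infty$.

The constants are known to the experimenter. The number $v_n$ may depend on $F$, on $w_1,\dots,w_n$, and on the earlier estimates. It is chosen without access to the current state of the device, which in the classical case is the current test perturbation. The value $V=\infty$ means that its size is unrestricted.

A *quantum algorithm* acts in a Hilbert space with commuting self-adjoint operators $X=(X_1,\dots,X_r)$ and $T$. The joint spectrum of $X$ lies in $\mathbb X$. The $n$th observation is one application of the unitary operator

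$$\exp\{iT\,y_n(X)\}. \tag{1}$$

If $T$ generates the shifts of a register, which may be a line or a circle, then (1) is the addition $|x,z\rangle\mapsto|x,z+y_n(x)\rangle$. Arbitrary quantum operations are allowed between observations, and a final measurement gives the estimate. Registers and operations are ideal, and only observations are counted. A *classical algorithm* chooses a point $x_n$ and receives the number $y_n(x_n)$.

*Formulation of the problem.* Find the least number $N(\varepsilon)$ of observations with which a quantum algorithm can guarantee $\mathrm E\|\widehat\theta-\theta^*\|^2\le\varepsilon$ under SA.1–SA.3. The corresponding classical number is denoted by $N_{\rm cl}(\varepsilon)$.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend at most on $\mu,A,A_1,B,\ell$, and never on $r$, $\varepsilon$, or $V$.

## 3. TEST PERTURBATION AND MAIN ALGORITHM

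Let $\Delta=t\zeta$, where $t$ is uniform on $[-1,1]$ and $\zeta$ is independent of $t$ and uniform on the unit sphere. Following [2, 5], fix an odd polynomial $k$ with $\mathrm E\,tk(t)=1$ and $\mathrm E\,t^jk(t)=0$ for $2\le j\le\ell-1$. Put $\|k\|^2=\mathrm E\,k(t)^2$ and $K(\Delta)=\sqrt r\,k(t)\zeta/\|k\|$. Then

$$K(-\Delta)=-K(\Delta),\qquad \mathrm E\,KK^{\mathrm T}=\mathrm I,\qquad \|K\|^2\le R:=r\max_{[-1,1]}k^2/\|k\|^2. \tag{2}$$

For $\theta\in\Theta$, $0<\beta\le1$, and a function $g$ on $\mathbb X$, write

$$\Gamma[g]=\mathrm E_\Delta\{K(\Delta)\,g(\theta+\beta\Delta)\}.$$

The estimates are formed from $\widehat\theta_0=0$ by the rule

$$\widehat\theta_j=\mathcal P_\Theta\Big(\widehat\theta_{j-1}-\frac{\mu}{A^2}\,\frac{\sqrt r\,\|k\|}{\beta_j}\,\widehat\Gamma_j\Big). \tag{3}$$

Here $\mathcal P_\Theta$ is the projection onto $\Theta$. The vector $\widehat\Gamma_j$ estimates $\Gamma[f]$ for $\theta=\widehat\theta_{j-1}$ and $\beta=\beta_j$ from $m_j$ new observations. A classical algorithm takes for $\widehat\Gamma_j$ the average of the vectors $K(\Delta_n)y_n(\theta+\beta\Delta_n)$. Two quantum circuits for the same purpose are described in Section 5.

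## 4. OPTIMAL NUMBER OF OBSERVATIONS

**Theorem 1.** *Consider the class defined by* SA.1–SA.3, *and put*

$$\delta=\varepsilon^{\ell/(2\ell-2)},\qquad N_*=\frac r{\delta^2}+\min\Big\{\frac{(1+V)\,r^{3/2}}{\delta},\ \frac{r^2}{\delta^2}\Big\}.$$

*There is $\varepsilon_0\in(0,1/2]$, depending only on $\mu,A,A_1,B,\ell$, such that for all $r\ge1$, $0\le V\le\infty$, and $0<\varepsilon\le\varepsilon_0$,*

$$\frac{c\,N_*}{\ln^2(r/\varepsilon)}\le N(\varepsilon)\le C\,N_*\ln^{1/2}(r/\varepsilon), \tag{4}$$

*whereas*

$$c\,(1+V)^2r^2\delta^{-2}\le N_{\rm cl}(\varepsilon)\le C\,(1+V)^2r^2\delta^{-2}. \tag{5}$$

*The upper bounds are attained by algorithm* (3).

The proofs of all theorems are in the Appendix. Relation (5) is the known classical result adapted to our model, and is included for comparison.

For $\ell=2$ we have $\delta=\varepsilon$. The three regimes of (4) are as follows.

| Level of disturbance | Order of $N_*$ |
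|---|---|
| $1+V\le 1/(\delta\sqrt r)$ | $r/\delta^2$ |
| $1/(\delta\sqrt r)\le 1+V\le\sqrt r/\delta$ | $(1+V)r^{3/2}/\delta$ |
| $1+V\ge\sqrt r/\delta$ | $r^2/\delta^2$ |

The proof shows that $cr/\delta^2$ observations are necessary even if the whole function $F(w_n,\cdot)$ is disclosed at every instant.

For fixed $\varepsilon$ and fixed finite $V$, the exact exponent of the dimension is $3/2$. In the second regime, doubling a large disturbance doubles the order of the quantum cost, while it multiplies the order of the classical cost by four. For $V=\infty$, no classical algorithm succeeds, and the quantum cost is that of a classical algorithm with no opponent.

The functions $f$ used in the lower bounds are infinitely differentiable and strongly convex in the usual sense. However, the bound for the second term of $N_*$ uses discontinuous losses $F(w,\cdot)$, which describe independent measurement errors at different points. It is not asserted under the additional assumption of [1] that every $F(w,\cdot)$ is smooth, nor for the reversible samplers of [8, 9].

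## 5. QUANTUM COMPUTER AND THE ACCURACY OF GRADIENT ESTIMATION

Fix $\theta$ and $\beta$, and consider $m$ consecutive observations. The first circuit accumulates their results in the phase of a memory register. After each observation it removes almost all information about the memory from the working register.

*Circuit I* $(V<\infty)$. Fix $\lambda\in(0,1]$, and put $Y=B+V$ and $\vartheta^{-2}=8R\ln(2/\lambda)$. The memory is $L^2(\mathbb R^r)$, with variable $u$. Let $b(u,\Delta)$ be the point of $[-1/2,1/2]$ nearest to $\langle u,K(\Delta)\rangle$.

A working register holds $\Delta$ and a value $z$ on the circle of length $8Y$. The observation point is $X=\theta+\beta\Delta$. Write $z=2Y(l+z')$, where $l\in\{0,1,2,3\}$ and $z'\in[0,1)$. The two functions $|\pm\rangle=i^{\mp l}$ span a copy of $\mathbb C^2$, on which we put $Z=\mathrm{diag}(1,-1)$. The states that we use are $\mathbb C^2$-valued functions of $(\Delta,z')$. The scalar product is the expectation with respect to $\Delta$ and a uniform $z'$. We adjoin one more unit vector $|\!\perp\rangle$, orthogonal to all these states.

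For $|b|\le1$, define

$$\psi_b=\Big(\sqrt{\tfrac{1+b}2},\sqrt{\tfrac{1-b}2}\Big),\qquad e_b=\big(b,\sqrt{1-b^2}\big).$$

The plane rotation $G_b$ that takes $Z\psi_b$ to $e_1=(1,0)$ takes $\psi_b$ to $e_b$. Let $\Psi_u$ be the state $(\Delta,z')\mapsto\psi_{b(u,\Delta)}$.

1. Prepare the memory in the state $\Xi(u)\ge0$, where $\Xi^2$ is the density of $\mathcal N(0,\vartheta^2\mathrm I)$.
2. Under the control of $u$, prepare a new working register in the state $\Psi_u$. Make one observation, add $Y$ to $z$, and apply $e^{-i\pi Z/4}$.
3. Under the control of $u$, apply the reflection that interchanges $\Psi_u$ and $|\!\perp\rangle$. Then apply $G_{b(u,\Delta)}$ pointwise, leaving $|\!\perp\rangle$ fixed, and put the working register aside.
4. After Steps 2 and 3 have been performed $m$ times, measure the momentum $p=-i\nabla_u$ of the memory. Output $\widehat\Gamma=2Yp/m$.

*Circuit II* (any $V$). Draw $\Delta$, and draw an odd number $l\ge1$ with probability $8/(\pi l)^2$. Make one observation on the equal superposition of the points $\theta\pm\beta\Delta$, in an eigenstate of $T$ with eigenvalue $\pi l/(4B)$. Measure the resulting two-level system so that the outcome $\eta=\pm1$ has as its mean the sine of the phase of the branch $\theta+\beta\Delta$ relative to the other branch. Form the vector $(-1)^{(l-1)/2}B\eta K(\Delta)$. The output $\widehat\Gamma$ is the average of $m$ such vectors.

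**Theorem 2.** *Fix any $w_1,\dots,w_m$ and $v_1,\dots,v_m$ satisfying* SA.3, *and let $\overline F=m^{-1}\sum_nF(w_n,\cdot)$. For Circuit* I,

$$\mathrm E\|\widehat\Gamma-\Gamma[\overline F]\|^2\le B^2\Big(\lambda+\frac5m\Big)+\frac{8(B+V)^2\,rR\ln(2/\lambda)}{m^2}. \tag{6}$$

*For Circuit* II, *the same error is at most $B^2r/m$.*

The term of order $1/m$ in (6) contains neither $r$ nor $V$. Circuit I needs a true addition in the value register, so it does not conflict with the result of [11] for addition modulo 2.

The next theorem limits what any other circuit can achieve. For $0<V<\infty$, let $\mathrm P_V$ be the distribution with density $V^{-1}\cos^2(\pi v/(2V))$ on $[-V,V]$. Let $\mathrm P_0$ be the unit mass at zero.

**Theorem 3.** *There are absolute constants $c_0,s_0>0$ with the following property. Divide $\mathbb X$ into finitely many Borel cells, and assign to the $j$th cell a vector $g_j\in\mathbb R^r$ with $\|g_j\|\le1$. Let*

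$$0<s\le\min\{s_0,1/(8\sqrt r)\},\qquad L=\ln(1/s),\qquad B_0>0,\qquad 0\le V<\infty.$$

*Let $\omega$ be uniform on $\{-1,1\}^r$, and let $y_n(x)=B_0\xi_{n,j}+v_n$ on the $j$th cell. Given $\omega$, all these random variables are independent, $\xi_{n,j}=\pm1$ has mean $s\langle\omega,g_j\rangle$, and $v_n$ has distribution $\mathrm P_V$. If*

$$n\big(L^2s^2+Ls\min\{1,B_0/V\}\big)\le c_0r, \tag{7}$$

*then every quantum algorithm with $n$ observations errs, on average, in at least $r/20$ coordinates of $\omega$.*

## 6. CONCLUSIONS

For bounded losses and additive observations, quantum parallelism reduces the cost of stochastic approximation even when the randomness cannot be controlled or repeated. Theorem 1 gives the extent of this reduction up to logarithmic factors. An opponent can raise the cost from the first regime to the third, but no further. The exact logarithmic factors, the dependence on $A/\mu$, and the effect of errors in the device itself are not determined here.

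## APPENDIX

We use standard properties of the von Neumann entropy $S$ and the relative entropy $D$ [17]: concavity of $S$, monotonicity of $D$ under measurements, and Holevo's bound. We also use the inequality

$$\mathrm E_P\,U\le D(P\|P')+\ln\mathrm E_{P'}e^U \tag{8}$$

and the Gaussian Poincaré inequality $\mathrm{Var}\,M(u)\le\vartheta^2\mathrm E\|\nabla M(u)\|^2$ for $u\sim\mathcal N(0,\vartheta^2\mathrm I)$ [18]. The Shannon entropy is denoted by $H$, and the binary entropy function by $h_2$. Logarithms are natural. By (2), Bessel's inequality gives

$$\|\mathrm E\,K(\Delta)g(\Delta)\|^2\le\mathrm E\,g(\Delta)^2. \tag{9}$$

**Proof of Theorem 2.** Consider one observation in Circuit I, with $y=F(w_n,\theta+\beta\Delta)+v_n$. Put $\eta=1$ if $z'<(y+Y)/(2Y)$, and $\eta=-1$ otherwise. The mean of $\eta$ over $z'$ is $y/Y$.

The shift by $y+Y\in[0,2Y]$ multiplies $|\pm\rangle$ by $i^{\pm1}$ where $\eta=1$, and leaves it unchanged where $\eta=-1$. This factor equals $e^{\pm i\pi/4}(1\pm i\eta)/\sqrt2$. Hence the state after Step 2 is

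$$(\Psi_u+i\eta Z\Psi_u)/\sqrt2 .$$

Since $\langle\psi_b,Z\psi_b\rangle=b$ and $b(u,\Delta)$ is odd in $\Delta$,

$$M_n(u):=\langle\Psi_u,\eta Z\Psi_u\rangle=Y^{-1}\,\mathrm E_\Delta\{b(u,\Delta)F(w_n,\theta+\beta\Delta)\}.$$

The disturbance has dropped out of this expression. After Step 3 the working register is in the state

$$\varphi_n(u)=\frac1{\sqrt2}\Big(|\!\perp\rangle+i\big[\eta e_1+M_n(u)\big(|\!\perp\rangle-e_{b(u,\Delta)}\big)\big]\Big).$$

This unit vector is a Lipschitz function of $u$. The derivative $de_b/db$ is orthogonal to $e_b$ and has squared length $(1-b^2)^{-1}\le4/3$. Writing $\partial_i=\partial/\partial u_i$, we obtain

$$\langle\varphi_n,\partial_i\varphi_n\rangle=\frac i2\,\partial_iM_n,\qquad \sum_i\|\partial_i\varphi_n\|^2\le\|\nabla M_n\|^2+\frac23RM_n^2. \tag{10}$$

Almost everywhere, $\nabla_ub=K\mathbf 1\{|\langle u,K\rangle|<1/2\}$. Thus (9) gives $\|\nabla M_n\|\le B/Y$. The function $M_n$ is odd, so the Poincaré inequality gives $\mathrm E_uM_n^2\le\vartheta^2B^2/Y^2$. The mean of the right side of the inequality in (10) is therefore at most $9B^2/(8Y^2)$.

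The final state is $\Xi(u)\,\varphi_1(u)\otimes\dots\otimes\varphi_m(u)$. Split each $\partial_i\varphi_n$ into its components along $\varphi_n$ and orthogonal to it. In the derivative of the tensor product, the orthogonal components give mutually orthogonal terms. As $\Xi$ is real, for every $a\in\mathbb R^r$ we get

$$\mathrm E\|p-a\|^2\le\frac r{4\vartheta^2}+\mathrm E_u\Big\|\frac12\sum_n\nabla M_n(u)-a\Big\|^2+\frac{9mB^2}{8Y^2}. \tag{11}$$

Take $a=m\Gamma[\overline F]/(2Y)$. By (9), the middle term is at most

$$\frac{m^2B^2}{4Y^2}\,\mathrm P\{|\langle u,K\rangle|\ge1/2\}\le\frac{m^2B^2}{4Y^2}\cdot2e^{-1/(8\vartheta^2R)}=\frac{m^2B^2\lambda}{4Y^2}.$$

Multiplication of (11) by $4Y^2/m^2$ gives (6).

In Circuit II, the disturbance changes only the overall phase. The relative phase is $l\alpha$, where

$$\alpha=\frac\pi{4B}\big(F(w_n,\theta+\beta\Delta)-F(w_n,\theta-\beta\Delta)\big)\in[-\pi/2,\pi/2].$$

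On this interval, $\alpha=\frac4\pi\sum_{l\text{ odd}}(-1)^{(l-1)/2}l^{-2}\sin l\alpha$. Since $K$ is odd, the $n$th vector has mean $\Gamma[F(w_n,\cdot)]$. These vectors are independent and have second moment $B^2r$. This proves Theorem 2.

**Proof of Theorem 3.** All constants in this proof are absolute. By deferring measurements, we may assume that the algorithm starts in a pure state and is unitary between observations. We decompose each averaged observation into branches, so that the state remains pure given $\omega$ and the record of branches. The record is used only in the analysis.

*Step 1. The branches.* For $V>0$, let $\phi$ be the unitary Fourier transform of the square root of the density of $\mathrm P_V$. By Plancherel's theorem,

$$\int\phi(\nu-\tau)\phi(\nu-\tau')\,d\nu=\mathrm E\,e^{i(\tau-\tau')v},\qquad\int\nu^2\phi(\nu)^2d\nu=\frac{\pi^2}{4V^2}.$$

Thus averaging over $v_n$ gives the channel with Kraus operators $\phi(\nu-T)$, $\nu\in\mathbb R$. We record $\nu$. Averaged over this outcome, the subsequent state satisfies

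$$\mathrm E(T-\nu)^2=\pi^2/(4V^2). \tag{12}$$

For $V=0$, this stage is omitted.

Let $\Pi_j$ be the spectral projection of $X$ for the $j$th cell. Put $q_j=s\langle\omega,g_j\rangle$ and $a_j=(1/2-q_j^2)^{1/2}$; note that $|q_j|\le1/8$. We have $e^{iB_0T\xi}=\cos B_0T+i\xi\sin B_0T$. The variables $\xi_{n,j}-q_j$ are centered and uncorrelated, with variances $1/2+a_j^2$. Hence averaging over the signs gives the channel with Kraus operators

$$\sum_j(\cos B_0T+iq_j\sin B_0T)\Pi_j,\qquad \frac1{\sqrt2}\,\Pi_j\sin B_0T,\qquad a_j\Pi_j\sin B_0T. \tag{13}$$

There is one operator of the first kind, and one of each of the other two kinds for every $j$. We record which of them occurs.

*Step 2. The potential.* Given the record, let $P$ be the posterior distribution of $\omega$, and let $\psi_\omega$ be the state of the device. Introduce an auxiliary space $\Omega$ with orthonormal basis $\{|\omega\rangle:P(\omega)>0\}$, and set

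$$\Psi=\sum_\omega\sqrt{P(\omega)}\,|\omega\rangle\otimes\psi_\omega .$$

Functions of $\omega$ act on $\Omega$ as diagonal operators. Let $\rho$ be the reduced state of $\Psi$ on $\Omega$. Its diagonal is $P$, and $S(\rho)=S\big(\sum_\omega P(\omega)|\psi_\omega\rangle\langle\psi_\omega|\big)$. With $\overline\omega=\mathrm E_P\,\omega$, define

$$\Phi=\tfrac12H(P)-S(\rho)-\tfrac18\,\mathrm E_P\|\omega-\overline\omega\|^2 .$$

Initially, $\Phi=(\frac12\ln2-\frac18)r>0.22r$. Unitary operations of the algorithm do not change $\Phi$. An extension of the record never increases the mean posterior variance.

Recording $\nu$ does not decrease the mean of $\Phi$. Indeed, these branches act only on the device, so $\rho=\mathrm E\rho_\nu$ and

$$S(\rho)-\mathrm ES(\rho_\nu)=\mathrm ED(\rho_\nu\|\rho)\ge\mathrm ED(P_\nu\|P)=H(P)-\mathrm EH(P_\nu)\ge0.$$

*Step 3. Restoring concentration.* After recording $\nu$ and before applying (13), we extend the record as follows. Suppose that a set $E$ of probability $p\in(0,1)$ satisfies

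$$p\,\|\mathrm E_P(\omega\mid E)-\overline\omega\|^2\ge4h_2(p). \tag{14}$$

Then we record whether $\omega\in E$. On average, $H(P)$ falls by $h_2(p)$, the entropy $S(\rho)$ does not increase (by concavity), and the variance falls by at least the left side of (14). So the mean of $\Phi$ does not decrease. We repeat this until no such set remains. The process ends because the support of $P$ shrinks each time. Equality (12) is preserved on average.

Now apply the failure of (14) to the set $E=\{\langle\omega-\overline\omega,g\rangle\ge t\}$, where $\|g\|\le1$ and $t>0$. Since $h_2(p)\le p\ln(e/p)$, we get $P(E)\le e^{1-t^2/4}$.

Put $\widetilde q_j=q_j-\mathrm E_Pq_j$ and $\widetilde a_j=a_j-(1/2-(\mathrm E_Pq_j)^2)^{1/2}$. Then $|\widetilde a_j|\le|\widetilde q_j|$. The variable $\widetilde q_j$ is centered, so the tail bound implies

$$\mathrm E_P\exp\{\widetilde q_j^{\,2}/(Cs^2)\}\le2,\qquad\mathrm E_P\,e^{t\widetilde q_j}\le e^{Ct^2s^2}\quad(t\in\mathbb R). \tag{15}$$

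*Step 4. A reference state.* Let $\Lambda(\rho)=r^{-1}\sum_i\omega_i\rho\,\omega_i$, and define

$$\sigma=(1-s^2)\sum_{l\ge0}s^{2l}\Lambda^l(\rho),\qquad W=-\ln\sigma .$$

The state $\sigma$ has diagonal $P$. It is positive definite on $\Omega$: the series contains the conjugates of $\rho$ by all products of the $\omega_i$, and their average is the diagonal matrix $P$. From $\sigma=(1-s^2)\rho+s^2\Lambda(\sigma)$, the operator monotonicity of the logarithm, and $r\le s^{-2}$, we obtain

$$D(\rho\|\sigma)\le2s^2,\qquad\omega_i\sigma\omega_i\le s^{-4}\sigma. \tag{16}$$

Put $\Psi_j=\Pi_j\sin(B_0T)\Psi$ and $\Psi_j'=\Pi_j\cos(B_0T)\Psi$. Let $\gamma_j=\|\Psi_j\|^2$, and let $\rho_j$ be the normalized reduced state of $\Psi_j$ on $\Omega$. Define

$$\mathcal D_j=\gamma_jD(\rho_j\|\sigma),\qquad\gamma=\sum_j\gamma_j\le1,\qquad\mathcal D=\sum_j\mathcal D_j,$$

with $\mathcal D_j=0$ if $\gamma_j=0$.

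Let the branch $o$ of (13) have probability $p_o$, reduced state $\rho_o$, and posterior $P_o$. Write

$$\Sigma=\sum_op_oD(\rho_o\|\sigma),\qquad J=\sum_op_o\operatorname{tr}\rho_oW-\operatorname{tr}\rho W.$$

The branches of the second kind show that $\Sigma\ge\mathcal D/2$. Moreover,

$$\sum_op_oS(\rho_o)-S(\rho)=J-\Sigma+D(\rho\|\sigma),\qquad H(P)-\sum_op_oH(P_o)=\sum_op_oD(P_o\|P)\le\Sigma .$$

Therefore the mean increment of the potential under (13) satisfies

$$\mathrm E\,\Delta\Phi\ge\tfrac14\mathcal D-J-2s^2. \tag{17}$$

To compute $J$, note that the branches produce the vectors $\sum_j(\Psi_j'+iq_jΨ_j)$, $\Psi_j/\sqrt2$, and $a_j\Psi_j$. Functions of $X$ and $T$ commute with each other and with all operators on $\Omega$. Hence

$$J=\sum_j\langle\Psi'_j,i[W,q_j]\Psi_j\rangle+\sum_j\big\langle\Psi_j,(q_jWq_j+a_jWa_j-\tfrac12W)\Psi_j\big\rangle=:J_1+J_2 .$$

We have $q_j^2+a_j^2=1/2$, and the commutator of two self-adjoint operators has purely imaginary expectation. It follows that

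$$J_2=\operatorname{Re}\sum_j\Big(\langle\widetilde q_j\Psi_j,[W,q_j]\Psi_j\rangle+\langle\widetilde a_j\Psi_j,[W,a_j]\Psi_j\rangle\Big). \tag{18}$$

*Step 5. Bounds for the commutators.* For an operator $G$ on $\Omega$, let $G(z)=\sigma^{iz}G\sigma^{-iz}$. This is an entire function, bounded in every horizontal strip, and $G'(0)=-i[W,G]$.

If $G$ is a real function of $\omega$ and $t$ is real, then the distribution of the observable $G(t)$ in the state $\sigma$ equals the distribution of $G$ under $P$. Measure this observable in the states $\rho_j$ and $\sigma$. Monotonicity of relative entropy, (8), and (15) give, for all real $t$,

$$\|\widetilde q_j(t)\Psi_j\|^2+\|\widetilde a_j(t)\Psi_j\|^2\le Cs^2(\gamma_j+\mathcal D_j),\qquad|\langle\Psi_j,\widetilde q_j(t)\Psi_j\rangle|\le Cs\sqrt{\gamma_j\mathcal D_j}. \tag{19}$$

Next we bound these operators off the real line. By (16), $\|\sigma^{\pm1/2}\omega_i\sigma^{\mp1/2}\|\le s^{-2}$. Thus $\|q_j(z)\|\le s^{-2}/8$ for $|\operatorname{Im}z|=1/2$, while $\|q_j(z)\|\le1/8$ for real $z$. The three-lines theorem gives

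$$\|q_j(z)\|\le s^{-4|\operatorname{Im}z|}/8\qquad(|\operatorname{Im}z|\le1/2).$$

In particular, $\|\widetilde q_j(z)\|\le s^{-2}$ in this strip. In the narrower strip $|\operatorname{Im}z|\le1/(4L)$ we have $\|q_j(z)\|<1/2$, and the power series of $(1/2-q^2)^{1/2}$ gives $\|\widetilde a_j(z)\|\le2$.

Suppose that an analytic vector function $U$ has norm at most $M$ for $|\operatorname{Im}z|\le w$, and at most $M_0$ on the real line. By the three-lines theorem,

$$\|U(z)\|\le(M_0+Ms^4)\,s^{-4|\operatorname{Im}z|/w}.$$

Cauchy's inequality on the circle of radius $w/(4L)$ then yields

$$\|U'(0)\|\le\frac{4eL}{w}\,(M_0+Ms^4).$$

Apply this to $\widetilde q_j(z)\Psi_j$ and $\langle\Psi_j,\widetilde q_j(z)\Psi_j\rangle$ with $w=1/2$, and to $\widetilde a_j(z)\Psi_j$ with $w=1/(4L)$. In view of (19),

$$\begin{aligned}\|[W,q_j]\Psi_j\|&\le CLs\sqrt{\gamma_j+\mathcal D_j},\\ |\langle\Psi_j,[W,q_j]\Psi_j\rangle|&\le CL\big(s\sqrt{\gamma_j\mathcal D_j}+s^2\gamma_j\big),\\ \|[W,a_j]\Psi_j\|&\le CL^2s\sqrt{\gamma_j+\mathcal D_j}.\end{aligned} \tag{20}$$

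From (18)–(20) we get $|J_2|\le CL^2s^2(1+\mathcal D)$.

*Step 6. The first-order term.* If $\gamma=0$, then $J_1=0$. Otherwise write $\Psi_j'=\kappa\Psi_j+\Psi_j''$, where

$$\kappa=\gamma^{-1}\langle\sin(B_0T)\Psi,\cos(B_0T)\Psi\rangle .$$

Then $|\kappa|\sqrt\gamma\le1$ and $\sum_j\|\Psi_j''\|^2\le1$. Let $\tau,\tau'$ be independent, each with the distribution of $B_0T$ in the state $\Psi$. We have

$$d^2:=\gamma\sum_j\|\Psi_j''\|^2=\mathrm E\sin^2\tau\;\mathrm E\cos^2\tau-(\mathrm E\sin\tau\cos\tau)^2=\tfrac12\,\mathrm E\sin^2(\tau-\tau').$$

Use the second bound of (20) for the terms with $\kappa\Psi_j$, and the first bound for the terms with $\Psi_j''$. The Cauchy–Schwarz inequality gives

$$|J_1|\le CLs\big(\sqrt{\mathcal D}+s+d\big).$$

Choose $s_0$ so small that the coefficient of $\mathcal D$ in the bound for $J_2$ is at most $1/8$. Since $CLs\sqrt{\mathcal D}\le\mathcal D/8+2C^2L^2s^2$, inequality (17) becomes

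$$\mathrm E\,\Delta\Phi\ge-C(L^2s^2+Ls\,d).$$

Always $d\le1$, and for $V>0$ also $d^2\le B_0^2\|(T-\nu)\Psi\|^2$. By (12), the mean of $d$ over the record is at most $\min\{1,\pi B_0/(2V)\}$.

*Step 7. Completion.* If $c_0$ is small enough, then under (7) the final potential has mean at least $0.12r$. Let $\widehat\omega$ be the output of the algorithm. Holevo's bound, applied conditionally on the record, gives

$$H(\omega\mid\widehat\omega)\ge\mathrm E\{H(P)-S(\rho)\}\ge2\,\mathrm E\Phi\ge0.24r .$$

If the mean number of wrong coordinates were below $r/20$, then subadditivity and concavity of entropy would give $H(\omega\mid\widehat\omega)\le rh_2(1/20)<0.2r$. This contradiction proves Theorem 3.

**Proof of Theorem 1.** *Upper bounds.* Let $U$ be uniform in the unit ball. By the divergence theorem,

$$\frac{\sqrt r\,\|k\|}\beta\,\Gamma[f]=\mathrm E\{tk(t)\nabla f(\theta+\beta tU)\}.$$

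By Taylor's formula and the moment conditions on $k$, this vector differs from $\nabla f(\theta)$ by at most $C\beta^{\ell-1}$.

Put $\varkappa=\mu^2/A^2$, and choose

$$\varepsilon_j=(1-\varkappa/4)^j,\qquad\delta_j=\varepsilon_j^{\ell/(2\ell-2)},\qquad\beta_j=\delta_j^{1/\ell}.$$

Then $\beta_j^{2\ell-2}=\delta_j^2/\beta_j^2=\varepsilon_j$. Independence of the $w_n$ and (9) give $\mathrm E\|\Gamma[\overline F]-\Gamma[f]\|^2\le B^2/m$. Hence, conditionally on the past, each of the following choices ensures $\mathrm E\|\widehat\Gamma_j-\Gamma[f]\|^2\le C\delta_j^2/r$:

- Circuit I with $\lambda=\delta_j^2/r$ and $m_j=\lceil r\delta_j^{-2}+(1+V)r^{3/2}\delta_j^{-1}\ln^{1/2}(2r/\delta_j^2)\rceil$;
- Circuit II with $m_j=\lceil r^2\delta_j^{-2}\rceil$;
- the classical average with $m_j=\lceil(1+V)^2r^2\delta_j^{-2}\rceil$.

In the first case, nothing is measured within the group of observations, so we may condition on its $w_n$ and $v_n$ and apply Theorem 2. In the second case, the $v_n$ have no effect. In the third case, the errors of the summands are martingale differences with second moments at most $(B+V)^2r$.

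The gradient estimate in (3) therefore has mean-square error at most $C\varepsilon_j$. By SA.1 and SA.2,

$$\|\theta-\theta^*-\mu A^{-2}\nabla f(\theta)\|^2\le(1-\varkappa)\|\theta-\theta^*\|^2.$$

Projection does not increase the distance to $\theta^*$, so Young's inequality gives

$$\mathrm E\|\widehat\theta_j-\theta^*\|^2\le(1-\varkappa/2)\,\mathrm E\|\widehat\theta_{j-1}-\theta^*\|^2+C\varepsilon_j .$$

By induction, the left side is at most $C\varepsilon_j$. Stop when this bound first falls below $\varepsilon$; at that moment $\delta_j\ge c\delta$. The $\delta_j$ decrease geometrically, so the total number of observations is at most $Cm_j$. Taking the cheaper of the two circuits proves the upper bound in (4). The classical choice proves the upper bound in (5).

*Functions for the lower bounds.* It suffices to consider finite $V$, since the class increases with $V$. We use a hypercube with a radial cutoff, as in [6]. Choose $\mu'\in(\mu,A)$ with $2\mu'<B$, and put $B_0=(B-2\mu')/2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1/4]$ and to 0 on $[1,\infty)$. For $0<h\le1$ and a small constant $c_1$, put $s=c_1h^\ell/\sqrt r$ and

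$$f_\omega(x)=\frac{\mu'}2\|x\|^2+B_0\,\chi(\|x\|^2/h^2)\,\Upsilon\big(s\langle\omega,x\rangle/h\big),\qquad\omega\in\{-1,1\}^r,$$

where $\Upsilon(t)=t$ or $\Upsilon(t)=\sin t$.

For $j\le\ell$, the $j$th derivative of the second term has operator norm at most $Cc_1h^{\ell-j}$. If $c_1$ is small, then $f_\omega$ is $\mu$-strongly convex and satisfies SA.2. Its minimum point is $-\tau\omega/\sqrt r$, where $\tau\le h/2$ solves

$$\mu'\tau=B_0c_1h^{\ell-1}\,\Upsilon'(c_1h^{\ell-1}\tau).$$

In particular, $\tau\ge\tau_0:=B_0c_1h^{\ell-1}/(2\mu')$.

Estimate $\omega$ by the signs of $-\widehat\theta$. Every wrong sign contributes at least $\tau_0^2/r$ to the squared error. Choose $h$ so that $\tau_0^2=50\varepsilon$. Then an algorithm of accuracy $\varepsilon$ errs on average in at most $r/50$ coordinates. For small $\varepsilon_0$ we have $h\le1$, the conditions of Theorem 3 on $s$ hold, and

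$$c\delta/\sqrt r\le s\le C\delta/\sqrt r,\qquad L\le C\ln(r/\varepsilon). \tag{21}$$

*The first term of $N_*$.* Take $\Upsilon=\sin$, $v_n=0$, $w\sim\mathcal N(s\omega,\mathrm I)$, and

$$F(w,x)=\frac{\mu'}2\|x\|^2+B_0\,\chi(\|x\|^2/h^2)\,e^{\|x\|^2/(2h^2)}\sin\langle w,x/h\rangle .$$

Then $|F|\le2\mu'+B_0\sqrt e\le B$ on $\mathbb X$, and the mean of $F$ is $f_\omega$. The function $F$ does not depend on $\omega$. Hence the output of any algorithm, even one that sees the entire functions $F(w_n,\cdot)$, is a randomized function of $w_1,\dots,w_n$.

For two vectors $\omega$ differing in one coordinate, the relative entropy of these samples is $2ns^2$. If $n\le1/(4s^2)$, Pinsker's inequality shows that each sign is wrong with probability at least $1/4$. Thus $N(\varepsilon)\ge cr/\delta^2$.

*The second term of $N_*$.* Take $\Upsilon(t)=t$, and put $g(x)=\chi(\|x\|^2/h^2)\,x/h$, so that $\|g\|\le1$. Divide $\mathbb X$ into small cells and choose a point $x_j$ in each. Let $w$ have independent coordinates $w^{(j)}$, uniform on $[-1,1]$. On the $j$th cell, define

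$$F(w,x)=\frac{\mu'}2\|x\|^2+B_0\operatorname{sign}\big(s\langle\omega,g(x)\rangle-w^{(j)}\big). \tag{22}$$

The mean of this loss is $f_\omega$. Let the $v_n$ be independent with distribution $\mathrm P_V$. The quadratic term contributes only a known unitary operator.

Replace $g(x)$ by $g_j=g(x_j)$ in (22). At each point, this changes $F$ with probability at most $p$, where $p\to0$ as the cells are refined. The state before an observation is independent of the new $w_n$. Hence the replacement in one observation changes the state by at most $2\sqrt p$ in mean norm. By telescoping, the output distribution after $n$ observations changes by at most $2n\sqrt p$ in total variation. Choose the cells so that this is at most $1/100$.

After the replacement, Theorem 3 applies. Under (7), the mean fraction of wrong signs for the original loss is at least $1/20-1/100>1/50$. So (7) must fail for an algorithm of accuracy $\varepsilon$. By (21),

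$$N(\varepsilon)\ge c\min\Big\{\frac{(1+V)r^{3/2}}{\delta L},\ \frac{r^2}{\delta^2L^2}\Big\}.$$

Together with the preceding bound, this proves (4).

*The classical lower bound.* Keep $\Upsilon(t)=t$. For $V\le1$, use (22) with $v_n=0$. For $V>1$, use $F=f_\omega$ and independent $v_n$ with distribution $\mathrm P_V$. In both cases, when the $i$th sign of $\omega$ is changed, the Hellinger affinity between the distributions of one observation at $x$ is at least

$$1-Cs^2g^{(i)}(x)^2/(1+V)^2,$$

where $g^{(i)}$ is the $i$th coordinate of $g$.

The geometric mean of the distributions of two histories is at most their arithmetic mean. Thus each observation lowers the affinity of the histories by at most the mean of this defect under their equal mixture. Average over $\omega$ and $i$, and use $\sum_ig^{(i)}(x)^2\le1$. After $n$ observations the mean affinity is at least $1-Cns^2/((1+V)^2r)$.

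If $n\le c(1+V)^2r/s^2$, then the mean total variation distance is at most $1/2$, and on average at least a quarter of the signs are wrong. With (21), this gives the lower bound in (5). Theorem 1 is proved.
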